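\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\prox}{\mathrm{prox}}

\title{On a proof by factorization of the decomposition formula for the proximal operator of a sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of the decomposition formula $\prox_{f+g} = \prox_f \circ \prox^f_g$ of Adly, Bourdin and Caubet, under their exact hypotheses. We observe that $\I + \partial f + \partial g = (\I + \partial g \circ \prox_f) \circ (\I + \partial f)$, and we invert both sides. This identity is the set-valued form of a familiar factorization from linear perturbation theory. It requires only that $\prox_f$ take at most one value at each point. It replaces both steps of the original proof, namely the construction of one element of $\prox^f_g(x)$ and its comparison with the other elements by cocoercivity. As a by-product, we recover several properties of $\prox^f_g$ from an explicit description of its values.
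\end{abstract}

\tableofcontents

\section{Introduction, notations and basics}

\subsection{Introduction}

Let $f$ and $g$ be proper, lower semicontinuous and convex functions on a real Hilbert space, whose domains meet. The \textit{proximal operator} of J.-J.~Moreau~\cite{Moreau} does not in general turn the sum $f+g$ into the composition $\prox_f \circ \prox_g$. Conditions under which it does were studied by Y.-L.~Yu~\cite{Yu}. The notations used below are collected in Section~\ref{secnot}.

\paragraph{The decomposition formula.}
S.~Adly, L.~Bourdin and F.~Caubet~\cite{ABC} obtained a general formula by replacing $\prox_g$ with $\prox^f_g := (\I + \partial g \circ \prox_f)^{-1}$. Their main result \cite[Theorem~2.8]{ABC} states that
$$ \prox_{f+g} = \prox_f \circ \prox^f_g $$
whenever $\partial(f+g) = \partial f + \partial g$. They prove it by an existence step followed by a uniqueness step, and they indicate a second proof based on a duality result of P.~L.~Combettes, D.~D\~ung and B.~C.~V\~u~\cite{CDV}. Adly and Bourdin~\cite{AB} later extended the formula to the resolvent of a sum $A+B$ of set-valued maps with $A$ monotone.

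\paragraph{A proof by factorization.}
If $A$ and $B$ are linear and $\I + A$ is invertible, a standard way to invert $\I + A + B$ (see, e.g., T.~Kato~\cite{Kato}) is to write
$$ \I + A + B = \big( \I + B (\I + A)^{-1} \big) (\I + A). $$
For set-valued maps, the distributive law behind this computation fails in general. It nevertheless holds for $A = \partial f$ and $B = \partial g$, because $\prox_f$ is constant on each set $p + \partial f(p)$. The inverses of the two factors are then $\prox^f_g$ and $\prox_f$ by definition, and the formula follows. This is the whole proof, and it is written out in Section~\ref{secmain}. Some consequences are drawn in Section~\ref{secprop}.

\paragraph{Relationship with earlier works.}
Neither the theorem nor the linear factorization is new. The underlying change of variable $p = \prox_f(y)$ is also classical. It is the parametrization of G.~J.~Minty~\cite{Minty}, and it is the basis of the Wiener--Hopf equations of P.~Shi~\cite{Shi} and of the normal maps of S.~M.~Robinson~\cite{Robinson}. The contribution of this note is to reduce the theorem to the direct evaluation of one composition. Section~\ref{seccomp} compares this argument with the earlier ones, and Appendix~\ref{app} shows that the one property it uses is necessary.

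\subsection{Notations and basics}\label{secnot}

Throughout, $\HH$ is a real Hilbert space with scalar product $\langle \cdot , \cdot \rangle$, norm $\Vert \cdot \Vert$ and identity operator $\I$. For set-valued maps $A$, $B : \HH \rightrightarrows \HH$, we write
\begin{align*}
(A+B)(p) & := \{ a + b \mid a \in A(p), \ b \in B(p) \}, & A^{-1}(y) & := \{ p \in \HH \mid y \in A(p) \}, \\
(B \circ A)(p) & := \bigcup_{y \in A(p)} B(y), & \D(A) & := \{ p \in \HH \mid A(p) \neq \emptyset \}.
\end{align*}
We call $A$ \textit{single-valued} if each $A(p)$ has at most one element, and we identify a singleton with its element. One always has
\begin{equation}\label{eqinv}
(B \circ A)^{-1} = A^{-1} \circ B^{-1}.
\end{equation}
Indeed, $p$ belongs to the value at $x$ of either side exactly when some $y$ satisfies $y \in A(p)$ and $x \in B(y)$.

\medskip

Let $\Gamma_0(\HH)$ be the set of lower semicontinuous convex functions $h : \HH \to \R \cup \{ +\infty \}$ whose domain $\dom(h) := \{ p \in \HH \mid h(p) < +\infty \}$ is nonempty. The \textit{subdifferential} and the \textit{proximal operator} of $h \in \Gamma_0(\HH)$ are, as in~\cite{ABC},
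$$ \partial h(p) := \{ u \in \HH \mid h(p) + \langle u , z - p \rangle \leq h(z), \ \forall z \in \HH \}, \qquad \prox_h := (\I + \partial h)^{-1}. $$
The operator $\prox_h$ is single-valued, by the following classical argument. If $p$, $q \in \prox_h(y)$, then $h(p)$ and $h(q)$ are finite, and adding the inequalities
$$ h(p) + \langle y - p , q - p \rangle \leq h(q), \qquad h(q) + \langle y - q , p - q \rangle \leq h(p) $$
gives $\Vert p - q \Vert^2 \leq 0$.

\medskip

Moreover $\D(\prox_h) = \HH$ for every $h \in \Gamma_0(\HH)$ (see~\cite{Moreau}), so that $\prox_h$ is an ordinary map from $\HH$ to $\HH$. This last fact is not used to prove the decomposition formula, but only to restate it point by point and to derive its consequences.

\section{The decomposition formula}

\subsection{Definition and main result}\label{secmain}

\begin{definition}[{\cite[Definition~2.1]{ABC}}]
For $f$, $g \in \Gamma_0(\HH)$, the \textit{$f$-proximal operator} of $g$ is
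$$ \prox^f_g := (\I + \partial g \circ \prox_f)^{-1}. $$
\end{definition}

\begin{theorem}[{\cite[Theorem~2.8]{ABC}}]\label{thm}
Suppose that $f$, $g \in \Gamma_0(\HH)$ satisfy $\dom(f) \cap \dom(g) \neq \emptyset$ and $\partial(f+g) = \partial f + \partial g$. Then
\begin{equation}\label{eqdecomp}
\prox_{f+g} = \prox_f \circ \prox^f_g .
\end{equation}
\end{theorem}

\begin{proof}
Let $p \in \HH$. Since $\prox_f = (\I + \partial f)^{-1}$ is single-valued, it equals $p$ at every point of $p + \partial f(p)$. Hence $\I + \partial g \circ \prox_f$ maps the set $p + \partial f(p)$ onto $p + \partial f(p) + \partial g(p)$, that is,
\begin{equation}\label{eqfact}
(\I + \partial g \circ \prox_f) \circ (\I + \partial f) = \I + \partial f + \partial g .
\end{equation}
The right-hand side is $\I + \partial(f+g)$ by hypothesis. Inverting both sides with~\eqref{eqinv} gives~\eqref{eqdecomp}.
\end{proof}

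\begin{remark}
Empty values need no separate treatment: if $\partial f(p)$ or $\partial g(p)$ is empty, then both sides of~\eqref{eqfact} are empty at $p$.
\end{remark}

\begin{remark}
Since $f+g \in \Gamma_0(\HH)$, Equality~\eqref{eqdecomp} at a point $x \in \HH$ reads
$$ \{ \prox_{f+g}(x) \} = \{ \prox_f(z) \mid z \in \prox^f_g(x) \}. $$
Thus $\prox^f_g(x)$ is nonempty, and $\prox_f(z) = \prox_{f+g}(x)$ for \emph{every} $z \in \prox^f_g(x)$. This is the pointwise form of the theorem given in~\cite{ABC}.
\end{remark}

\subsection{Consequences for the $f$-proximal operator}\label{secprop}

The proof of the main result is complete, and nothing below is needed for it. Since~\eqref{eqfact} was obtained without the additivity condition, its inverse
\begin{equation}\label{eqgeneral}
\prox_f \circ \prox^f_g = (\I + \partial f + \partial g)^{-1}
\end{equation}
holds for all $f$, $g \in \Gamma_0(\HH)$. This is the subdifferential case of the formula in~\cite{AB}. It gives a description of the values of $\prox^f_g$, from which we recover Lemma~2.14, Proposition~2.18 and Proposition~2.5 of~\cite{ABC}, in this order.

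\begin{proposition}\label{prop}
Suppose that $f$, $g \in \Gamma_0(\HH)$ satisfy $\dom(f) \cap \dom(g) \neq \emptyset$. For every $x \in \HH$,
\begin{equation}\label{eqvalues}
\prox^f_g(x) = \big( p + \partial f(p) \big) \cap \big( x - \partial g(p) \big), \qquad \text{where } p := \prox_{f+g}(x).
\end{equation}
Consequently:
\begin{enumerate}
\item[\rm{(i)}] the values of $\prox^f_g$ are closed and convex;
\item[\rm{(ii)}] $\prox^f_g$ is single-valued as soon as $\partial f$ or $\partial g$ is;
\item[\rm{(iii)}] $\D(\prox^f_g) = \HH$ if and only if $\partial(f+g) = \partial f + \partial g$.
\end{enumerate}
\end{proposition}

\begin{proof}
Adding subgradient inequalities gives $\partial f + \partial g \subset \partial(f+g)$. So, by~\eqref{eqgeneral}, every $z \in \prox^f_g(x)$ satisfies $\prox_f(z) = p$. Therefore $z \in \prox^f_g(x)$ if and only if $\prox_f(z) = p$ and $x \in z + \partial g(p)$, which is~\eqref{eqvalues}.

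Item~(i) follows because the values of a subdifferential are closed and convex, and Item~(ii) is immediate. Finally, the intersection in~\eqref{eqvalues} is nonempty exactly when $x - p \in \partial f(p) + \partial g(p)$. As $x$ runs through $\HH$, the pair $(p, x-p)$ runs through the whole graph of $\partial(f+g)$. This proves Item~(iii).
\end{proof}

\begin{example}
Take $\HH = \R$ and $f = g = \vert \cdot \vert$. For $x \in [-2,2]$ we have $p = 0$, and~\eqref{eqvalues} gives $\prox^f_g(x) = [-1,1] \cap [x-1,x+1]$, in agreement with \cite[Example~2.4]{ABC}.
\end{example}

\section{Relations with the earlier proofs}\label{seccomp}

All the arguments below use the single-valuedness of $\prox_f$ (or of a resolvent), as ours does. We describe what each of them needs in addition.

\begin{remark}[The original proof]
The proof in~\cite{ABC} starts from the point $\prox_{f+g}(x)$ and splits a subgradient of $f+g$ there, in order to construct one element $y$ of $\prox^f_g(x)$. It then compares $y$ with an arbitrary element $z$, using the monotonicity of $\partial g$ and the cocoercivity of $\prox_f$. The proof of Theorem~\ref{thm} has neither step, and~\eqref{eqfact} uses no property of $\partial g$ at all.
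\end{remark}

\begin{remark}[The proof by duality]
The alternative proof in \cite[Remark~3.5]{ABC} identifies $\prox^f_g(x)$ with the solution set of a dual minimization problem, and then applies \cite[Proposition~3.4]{CDV}. It involves conjugate functions, the gradient of the Moreau envelope and a subdifferential sum theorem. None of these is needed here.
\end{remark}

\begin{remark}[Arguments on individual solutions]
The closest earlier arguments work with the solutions of an inclusion for a fixed $x$. The second half of the proof of \cite[Proposition~2.5]{ABC} shows in passing, without cocoercivity, that $\prox_f$ sends any element of $\prox^f_g(x)$ to $\prox_{f+g}(x)$. Together with the construction in the first half, this gives a proof of~\eqref{eqdecomp} by double inclusion. Similarly, S.~Adly and B.~K.~Le \cite[proof of Theorem~10]{AL} introduce an auxiliary unknown and pass through equivalent systems of inclusions, in a setting that also allows a linear operator.

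Our proof rests on the same change of variable. The simplification is that it is performed before taking inverses. The left-hand side of~\eqref{eqfact} can be evaluated by substitution, so there is no inclusion to solve, no element to construct and no converse to check. This comparison does not cover the proof of the extension in~\cite{AB}, which we were not able to consult.
\end{remark}

\appendix

\section{A necessity result for single-valuedness}\label{app}

For $A : \HH \rightrightarrows \HH$, put $\J_A := (\I + A)^{-1}$. We show that the equality
\begin{equation}\label{eqAB}
\J_{A+B} = \J_A \circ (\I + B \circ \J_A)^{-1}
\end{equation}
holds for every $B : \HH \rightrightarrows \HH$ if and only if $\J_A$ is single-valued.

\medskip

If $\J_A$ is single-valued, the proof of~\eqref{eqfact} applies word for word with $A$ and $B$ in place of $\partial f$ and $\partial g$, and inversion gives~\eqref{eqAB}.

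\medskip

Conversely, suppose that $\J_A(y)$ contains two distinct points $p$ and $q$. Set $B(q) := \{ 0 \}$ and $B(z) := \emptyset$ for $z \neq q$. Then $y \in (\I + B \circ \J_A)(y)$, so the right-hand side of~\eqref{eqAB} at $y$ contains $p$. The left-hand side does not, because $B(p) = \emptyset$.

\begin{thebibliography}{10}

\bibitem{AB}
S.~Adly and L.~Bourdin.
\newblock On a decomposition formula for the resolvent operator of the sum of two set-valued maps with monotonicity assumptions.
\newblock {\em Appl. Math. Optim.}, 80:715--732, 2019.

\bibitem{ABC}
S.~Adly, L.~Bourdin, and F.~Caubet.
\newblock On a decomposition formula for the proximal operator of the sum of two convex functions.
\newblock {\em J. Convex Anal.}, 26(3):699--718, 2019.
\newblock Statement numbers refer to arXiv:1707.08509.

\bibitem{AL}
S.~Adly and B.~K. Le.
\newblock New general fixed-point approach to compute the resolvent of composite operators.
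\newblock arXiv:2502.01664, 2025.

\bibitem{CDV}
P.~L. Combettes, D.~D\~ung, and B.~C. V\~u.
\newblock Dualization of signal recovery problems.
\newblock {\em Set-Valued Var. Anal.}, 18(3-4):373--404, 2010.

\bibitem{Kato}
T.~Kato.
\newblock {\em Perturbation theory for linear operators}.
\newblock Springer, Berlin, 1966.

\bibitem{Minty}
G.~J. Minty.
\newblock Monotone (nonlinear) operators in {H}ilbert space.
\newblock {\em Duke Math. J.}, 29:341--346, 1962.

\bibitem{Moreau}
J.-J. Moreau.
\newblock Proximit\'e et dualit\'e dans un espace hilbertien.
\newblock {\em Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{Robinson}
S.~M. Robinson.
\newblock Normal maps induced by linear transformations.
\newblock {\em Math. Oper. Res.}, 17(3):691--714, 1992.

\bibitem{Shi}
P.~Shi.
\newblock Equivalence of variational inequalities with {W}iener--{H}opf equations.
\newblock {\em Proc. Amer. Math. Soc.}, 111(2):339--346, 1991.

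\bibitem{Yu}
Y.-L. Yu.
\newblock On decomposing the proximal map.
\newblock {\em Advances in Neural Information Processing Systems}, 26:91--99, 2013.

\end{thebibliography}

\end{document}
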